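# List-Decodable Federated Learning with Heterogeneous and Anonymous Clients: How Long Must the List Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

List-decodable federated learning withstands a Byzantine majority by keeping several models and letting the clients decide which to discard. If a fraction $\gamma$ of the clients are honest and share one loss, $\lfloor 1/\gamma\rfloor$ models suffice. We study this list-maintenance problem when the honest losses are unrelated and possibly non-convex. The server receives $T$ proposed models one at a time, collects anonymous reports of losses in $[0,1]$, and may retain $q$ of the proposals. Each honest client deploys its best retained model, and their average loss should be within $\varepsilon$ of that of the best proposal. Let $B=1/(\gamma\varepsilon)$. We give a deterministic algorithm with $q=(B\log T)^{O(B)}$. On worst-case proposal sequences, neither kind of growth can be avoided, even with randomization. For fixed $\gamma<1/2$ and $\varepsilon<1$, one needs $q=\Omega(\log T/\log\log T)$. For $\gamma,\varepsilon\le1/2$ and $\log T\ge B^2$, one needs $q=2^{\Omega(B)}$.

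## 1 Introduction

Robust aggregation protects federated learning (FL) only while most clients are honest. Liu et al. (2024) crossed this barrier with LiD-FL. Their server holds a list of models, adds one candidate per round, and evicts the model with the fewest votes. When training ends, every client picks a model from the list using its own data. Their analysis covers identically distributed data and strongly convex losses, and they leave heterogeneous data and non-convex losses open.

Any method of this kind has to generate good candidates and avoid losing them. The second task is where the list does its work. It is easy when the honest clients agree, because they vote as a bloc of size $\gamma$ and their choice cannot finish last among $\lfloor1/\gamma\rfloor+1$ models.

Heterogeneous clients do not form a bloc. A model that is good for all of them can look redundant, because each is also served by some other stored model. The attacker can later withdraw its support from those other models, so that each of them looks negligible in turn. A server could prevent this by holding every client to its earlier reports. However, LiD-FL uses only vote counts, cross-device clients are typically stateless and seldom seen twice (Kairouz et al. 2021), and Sybil attackers can change their names. We therefore ask how long the list must be when reports cannot be linked across rounds.

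**Main contributions.** We consider servers that retain a subset of the proposed models and receive anonymous loss values in $[0,1]$. Let $q^*$ be the smallest list size with which the honest clients, each deploying its best listed model, stay within $\varepsilon$ of the best proposal on average for $T$ rounds (Definition 2.1). Write $B=1/(\gamma\varepsilon)$. Logarithms are in base 2.

1) We give a deterministic algorithm showing that $q^*\le\big(4B(1+\log T)\big)^{4B}$ (Theorem 4.1). It works for every $\gamma>0$, with no assumption of convexity, smoothness or similarity between clients. For fixed $\gamma$ and $\varepsilon$, the list is polylogarithmic in $T$.

2) We determine exactly when a bounded list is enough (Theorem 5.1). Fix $\gamma,\varepsilon\in(0,1)$. If $\varepsilon\ge(1-\gamma)/\gamma$, one model suffices. Otherwise $q^*=\Omega(\log T/\log\log T)$, and so $q^*=(\log T)^{\Theta(1)}$. In particular, every bounded list has long-run breakdown point $1/2$, the barrier that lists were meant to cross.

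3) We show that the list must be exponential in $B$ over long horizons (Theorem 5.2). For $\gamma,\varepsilon\le1/2$ and $T\ge2$, our bounds combine to give
$$
\tfrac1{16}\min\{B,\sqrt{\log T}\}-4\;\le\;\log q^*\;\le\;O\Big(\min\{B,\sqrt{\log T}\}\cdot\log(B\log T)\Big).
$$
If also $B$ is large and $B\le T\le2^B$, then $\log q^*=\Theta(\sqrt{\log T\log B})$. Lists of size $\mathrm{poly}(1/\gamma)$, the usual target in list-decodable learning, are therefore unattainable here.

The algorithm accepts proposals from any source, including the local updates of LiD-FL. The lower bounds use worst-case proposals and hold for randomized servers. We do not bound the time that a training procedure needs to produce a good proposal.

**Related work.** List-decodable learning was introduced by Balcan et al. (2008) and developed for estimation and convex optimization by Charikar et al. (2017). There the learner sees one fixed corrupted dataset. The closest work to ours is Liu et al. (2024), from which we take the protocol and the final selection by clients.

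With heterogeneous data, a single robust model has an unavoidable error floor even under an honest majority (Karimireddy et al. 2022; Allouah et al. 2023). Toso et al. (2026) avoid this bias by learning a shared representation. Letting each client choose among a few models is standard in personalized FL (Mansour et al. 2020; Ghosh et al. 2020). Christiano (2016) gives regret bounds for every coalition of users with persistent identities. Karimireddy et al. (2021) showed that ignoring identities has a price in Byzantine stochastic optimization. Our lower bounds show a price even when honest evaluations are exact.

A list that serves a diverse population resembles a stable committee (Jiang et al. 2020; Charikar et al. 2025), a connection that Haghtalab et al. (2026) use for model leaderboards. Do et al. (2022) elect committees from candidates that arrive online. In these works the electorate has fixed preferences. Most of our electorate can be replaced in every round.

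We borrow three tools: threshold pruning from streaming submodular maximization (Badanidiyuru et al. 2014), the binary-counter merging of Bentley and Saxe (1980), and random trees with a planted path (Lyons et al. 1995). Combining the first two directly gives a list of size $\exp(\tilde O(\sqrt{\log T}))$ for fixed $B$ (Appendix A.1). The new ingredient that reduces this to polylogarithmic size is the snapshot rule of Section 3.

**Outline.** Section 2 defines the model. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes. The appendix treats short horizons, named clients and sampled clients.

## 2 Preliminaries

### 2.1 Problem Setup

There are $m$ clients, of which an unknown set $\mathcal H$ of size $k\ge\gamma m$ is honest. Honest client $j$ has a loss $f^{(j)}:\mathbb R^d\to\mathbb R$. We assume only that its values on the proposed models lie in $[0,1]$. For a finite set $L$ of models, let $f^{(j)}(L)=\min_{w\in L}f^{(j)}(w)$, with $f^{(j)}(\emptyset)=1$. Define
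$$
f(w)=\frac1k\sum_{j\in\mathcal H}f^{(j)}(w),\qquad F(L)=\frac1k\sum_{j\in\mathcal H}f^{(j)}(L).
$$
Thus $f$ is the usual global loss, and $F(L)$ is the average loss when every honest client deploys its best model in $L$. One could instead ask for a single listed model with nearly optimal $f$, but that can force the server to store a constant fraction of all proposals (Remark III).

### 2.2 Anonymous Byzantine Ballots

The server starts with $L_0=\emptyset$. Round $t\in\{1,\dots,T\}$ has three steps.

(1) **Proposal.** A model $w_t$ arrives, and the server broadcasts $L_{t-1}\cup\{w_t\}$.

(2) **Evaluation.** Every client returns a *ballot*, which assigns a score in $[0,1]$ to each broadcast model. Honest clients report their losses. Byzantine clients know the honest losses and report arbitrary scores. The server sees only the multiset of the $m$ ballots, called the *tally*.

(3) **Update.** The server chooses $L_t\subseteq L_{t-1}\cup\{w_t\}$ with $|L_t|\le q$.

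The server may be randomized and may remember all past tallies. A vote for the best model can be computed from a ballot, so our lower bounds also apply to voting.

**Definition 2.1.** The *excess loss* in round $t$ is $F(L_t)-\min_{s\le t}f(w_s)$. We let $q^*=q^*(T,\gamma,\varepsilon)$ be the smallest $q\ge1$ for which some server keeps the excess loss at most $\varepsilon$ in all $T$ rounds with probability at least $1/2$. This must hold for every $m$, all honest losses, all proposals and all Byzantine strategies.

### 2.3 Gains and Pruning

For a ballot $\beta$, let $\beta(S)$ be its lowest score on $S$, with $\beta(\emptyset)=1$. The *true gain* and the *reported gain* of a set $A$ over a set $S$ are
$$
\Delta(A\mid S)=\frac1m\sum_{j\in\mathcal H}\big(f^{(j)}(S)-f^{(j)}(A)\big)_+,\qquad
\hat\Delta_t(A\mid S)=\frac1m\sum_{\beta}\big(\beta(S)-\beta(A)\big)_+,
$$
where the second sum runs over the tally of round $t$. The tally contains the honest ballots and all terms are nonnegative. Hence
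$$
\Delta(A\mid S)\le\hat\Delta_t(A\mid S)\qquad\text{for all }A,S\subseteq L_{t-1}\cup\{w_t\}.\tag{1}
$$
Since $(\beta(S)-\beta(A))_+=\beta(S)-\beta(S\cup A)$, reported gains telescope within a round. For any sets $A_1,A_2,\dots$ of broadcast models,
$$
\sum_n\hat\Delta_t(A_n\mid A_1\cup\dots\cup A_{n-1})\le1.\tag{2}
$$

The procedure $\mathrm{Prune}_\delta$ scans a sequence of sets in order. It keeps a set if its reported gain over the union of the sets kept so far exceeds $\delta$, and discards it otherwise. By (2), it keeps fewer than $1/\delta$ sets.

## 3 Tiered List Maintenance

Discarding a model with small gain is harmless, but discarding many such models is not. We therefore group models into *bundles*, which are kept or discarded as a unit. Bundles must in turn be grouped into larger bundles, and each grouping multiplies the size. Our algorithm stops after $K$ tiers of grouping, regardless of $T$. To make this safe, it protects each group with a *snapshot* of the lower tiers, taken when they came closest to making that group redundant.

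The parameters are an integer $K\ge1$ and a slack $\eta\in(0,1]$. Set
$$
\lambda=\lfloor\log T\rfloor+1,\qquad\delta=\frac{\eta}{K\lambda}.
$$

A *dyadic interval* is a set of rounds of the form $\{(n-1)2^l+1,\dots,n2^l\}$. At the start of round $t$, the *stack* consists of the maximal dyadic intervals inside $\{1,\dots,t-1\}$, ordered from oldest to newest. These are exactly the left halves of the dyadic intervals whose right half contains $t$. Between rounds the stack has at most $\lambda$ intervals.

For every stack interval $u$ and every tier $i\in\{0,\dots,K-1\}$, the server stores two objects:

- a *shelf* $\mathcal X(u,i)$, which is a sequence of bundles whose union we denote by $X(u,i)$;
- a *snapshot* $Y(u,i)$, which is a set of models and is initially empty.

Bundles carry labels $Z(a,i)$, where $a$ is a dyadic interval. Bundles with different labels count as different, even if they contain the same models. We also write
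$$
O(u,i)=\bigcup_{u'\text{ older than }u}X(u',i),\qquad
C_t(i)=\{w_t\}\cup\bigcup_{i'<i}\ \bigcup_{u'}X(u',i'),
$$
where $u'$ ranges over the stack at the start of round $t$. Neither $X(u,i)$ nor $O(u,i)$ changes while $u$ is on the stack.

Round $t$ proceeds as follows.

**Step 1. Evaluation:** the server broadcasts $L_{t-1}\cup\{w_t\}$ and collects the tally.

**Step 2. Snapshots:** for every stack interval $u$ and tier $i$, the server computes
$$
\sigma_t(u,i)=\hat\Delta_t\big(X(u,i)\mid O(u,i)\cup C_t(i)\big).
$$
If this is the smallest value computed so far for $(u,i)$, it sets $Y(u,i)=C_t(i)$.

**Step 3. Insertion:** the server pushes the interval $\{t\}$. Its tier-0 shelf holds the single bundle $Z(\{t\},0)=\{w_t\}$, and its other shelves are empty.

**Step 4. Merging:** while the two newest intervals $u$ (older) and $u'$ (newer) have equal length, the server replaces them by $p=u\cup u'$. For each tier $i$, it forms a new bundle and a new shelf:
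$$
Z(p,i)=Y(u,i)\cup X(u,i-1),\qquad
\mathcal X(p,i)=\mathrm{Prune}_\delta\big(Z(p,i),\ \mathcal X(u,i),\ \mathcal X(u',i)\big).\tag{3}
$$
Here $X(u,-1)=\emptyset$, and the three arguments are concatenated in the order shown.

**Step 5. List Update:** $L_t$ is the set of all models in the shelves and snapshots of the stack.

All sets used in round $t$ lie in $L_{t-1}\cup\{w_t\}$, so one tally per round suffices. The work per round is polynomial in $m$ and the list-size bound below.

**Remark I. The role of $\lfloor1/\gamma\rfloor$.** The error bound in Theorem 4.1 can be made smaller than $1$ as soon as $K+1>1/\gamma$. The quantity $\lfloor1/\gamma\rfloor$, which counts models in LiD-FL, now counts tiers and so moves into the exponent.

**Remark II. Use with a training routine.** Suppose that in each round, whatever the past, the proposal satisfies $f(w_t)\le\inf f+\varepsilon$ with probability at least $\rho$. After $T=\lceil3/\rho\rceil$ rounds, Theorem 4.1 gives $F(L_T)\le\inf f+2\varepsilon$ with probability at least $0.95$. For example, take any non-robust routine that succeeds when its $N$ independently sampled clients are all honest, so that $\rho\ge\gamma^N$. For fixed $\gamma$ and $\varepsilon$, the list is then polynomial in $N$, although the number of rounds is exponential in $N$.

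## 4 Analysis

**Theorem 4.1.** *Suppose at least $\gamma m$ clients are honest and their losses on the proposals lie in $[0,1]$. For all proposals and all Byzantine strategies, the algorithm of Section 3 satisfies $|L_t|\le(4K\lambda^2/\eta)^K$ and, for all $s\le t\le T$,*
$$
\frac1k\sum_{j\in\mathcal H}\big(f^{(j)}(L_t)-f^{(j)}(w_s)\big)_+\le\frac1\gamma\Big(\frac1{K+1}+\eta\Big).
$$
*In particular, $q^*\le(4B\lambda)^{4B}$ for $\varepsilon\in(0,1)$ and $B=1/(\gamma\varepsilon)$.*

This is stronger than a bound on the excess loss, because one client's improvement cannot offset another's deterioration. We begin with the list size.

**Lemma 4.2.** *In every round, $|L_t|\le(4\lambda/\delta)^K$.*

*Proof.* Let $\Gamma=1+3\lambda/\delta$. Every shelf has at most $1/\delta$ bundles. We show by induction on $i$ that $|C_t(i)|\le\Gamma^i$ for all $t$, and that every tier-$i$ bundle has at most $2\Gamma^i$ models.

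For $i=0$, all these sets are singletons. If the claim holds for $i$, then
$$
|C_t(i+1)|\le\Gamma^i+\frac{\lambda}{\delta}\cdot2\Gamma^i\le\Gamma^{i+1}.
$$
By (3), a tier-$(i+1)$ bundle then has at most $\Gamma^{i+1}+2\Gamma^i/\delta\le2\Gamma^{i+1}$ models.

Summing over shelves and snapshots gives
$$
|L_t|\le\lambda\sum_{i<K}\Big(\frac2\delta+1\Big)\Gamma^i\le(\Gamma-1)\sum_{i<K}\Gamma^i<\Gamma^K\le(4\lambda/\delta)^K.\qquad\square
$$

For the error bound, we express losses through thresholds. A *point* is a pair $x=(j,\theta)\in\mathcal H\times[0,1)$. It *accepts* a set $A$ if $f^{(j)}(A)\le\theta$. A point accepts a union exactly when it accepts one of its parts, and no point accepts $\emptyset$. Let $\mu$ be $1/m$ times the product of counting measure and Lebesgue measure. Then
$$
\Delta(A\mid S)=\mu\{x:x\text{ accepts }A\text{ but not }S\}.\tag{4}
$$

Fix $s\le t$. A bundle $Z(a,i)$ is *ancestral* if $s\in a$ and the bundle was created by the end of round $t$. There are at most $K\lambda$ ancestral bundles.

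A point is *unlucky* if, in some scan up to round $t$, it accepts a discarded ancestral bundle but none of the bundles kept earlier in that scan. A point is *lost* if it accepts $\{w_s\}$, does not accept $L_t$, and is not unlucky.

**Lemma 4.3.** *The unlucky points have measure at most $\eta$.*

*Proof.* Each bundle is discarded at most once. When this happens, its reported gain over the bundles kept earlier is at most $\delta$. By (1) and (4), the points that it makes unlucky have measure at most $\delta$. The total is at most $K\lambda\delta=\eta$. $\square$

Let $U$ be the set of intervals that are on the stack at the start of round $s$ and have been merged by the end of round $t$. For $u\in U$, we now write $Y(u,i)$ for the final snapshot, which is the one used in (3). The next lemma says that a lost point must escape a snapshot in every tier.

**Lemma 4.4.** *Let $x$ be lost. For every tier $i$, there is $u\in U$ such that $x$ accepts $X(u,i)$ but not $O(u,i)\cup Y(u,i)$.*

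*Proof.* We first note a property of the scan order, which follows from (3) by induction. If $Z(a',i)$ precedes $Z(a,i)$ in a scan, then either $a'\supsetneq a$, or $a'$ lies entirely before $a$.

We show that if $x$ accepts an ancestral bundle of tier $i$, then the conclusion holds for $i$. We also show that $x$ then accepts an ancestral bundle of tier $i+1$, provided $i+1<K$. Since $x$ accepts $Z(\{s\},0)$, the lemma follows by induction.

Among the ancestral tier-$i$ bundles that $x$ accepts, let $Z(a,i)$ have the largest interval $a$. Because $x$ does not accept $L_t$, this bundle has been discarded, say in the scan that built $\mathcal X(p_0,i)$. Because $x$ is not unlucky, it accepts a bundle $Z(a',i)$ kept earlier in that scan. The case $a'\supsetneq a$ would contradict the choice of $a$. So $a'$ lies entirely before $a$.

Consider the smallest dyadic interval containing both $a'$ and $a$. It lies inside $p_0$. Its left half $u_0$ contains $a'$, and its right half contains $a$ and hence $s$. Thus $u_0$ is on the stack at the start of round $s$. The bundle $Z(a',i)$ survived until the scan for $p_0$, so it belongs to $\mathcal X(u_0,i)$. Therefore $x$ accepts $X(u_0,i)$.

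Let $u$ be the oldest interval on that stack for which $x$ accepts $X(u,i)$. Then $x$ does not accept $O(u,i)$. Since $x$ does not accept $L_t$, the interval $u$ has left the stack by the end of round $t$, so $u\in U$.

Let $p$ be the interval into which $u$ was merged. It contains $s$ and is at least twice as long as $u_0$, so $p\supsetneq a$. By the choice of $a$, the point $x$ does not accept the ancestral bundle $Z(p,i)$, which contains $Y(u,i)$. This proves the conclusion for tier $i$.

Finally, if $i+1<K$, then $x$ accepts the ancestral bundle $Z(p,i+1)$, because it contains $X(u,i)$. $\square$

The snapshots are taken in different rounds, whose tallies need not be consistent with each other. However, each snapshot is at least as good as the one available in round $s$. This lets us charge all of them to a single tally.

**Lemma 4.5.** *The set $E$ of lost points has measure at most $1/(K+1)$.*

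*Proof.* Fix $u\in U$ and a tier $i$, and let $t'$ be the round in which the final snapshot $Y(u,i)=C_{t'}(i)$ was taken. Step 2 also examined $(u,i)$ in round $s$, so $\sigma_{t'}(u,i)\le\sigma_s(u,i)$. Applying (1) in round $t'$ gives
$$
\Delta\big(X(u,i)\mid O(u,i)\cup Y(u,i)\big)\le\sigma_{t'}(u,i)\le\sigma_s(u,i).
$$
By Lemma 4.4 and (4), we get $\mu(E)\le\sum_{u\in U}\sigma_s(u,i)$ for each of the $K$ tiers. Lost points accept $\{w_s\}$, so also $\mu(E)\le\hat\Delta_s(\{w_s\}\mid\emptyset)$. Adding these $K+1$ inequalities yields
$$
(K+1)\,\mu(E)\le\hat\Delta_s(\{w_s\}\mid\emptyset)+\sum_{i<K}\sum_u\sigma_s(u,i),\tag{5}
$$
where $u$ now ranges over the whole stack at the start of round $s$.

Form the sequence that starts with $\{w_s\}$, continues with the sets $X(u,0)$ from oldest to newest, then the sets $X(u,1)$, and so on. The sets preceding $X(u,i)$ have union exactly $C_s(i)\cup O(u,i)$. By (2), the right side of (5) is at most $1$. $\square$

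*Proof of Theorem 4.1.* The size bound is Lemma 4.2 with $\delta=\eta/(K\lambda)$. A point that accepts $\{w_s\}$ but not $L_t$ is unlucky or lost. By (4) and Lemmas 4.3 and 4.5,
$$
\Delta(\{w_s\}\mid L_t)\le\frac1{K+1}+\eta.
$$
Multiplying by $m/k\le1/\gamma$ gives the error bound.

Now take $K=\lfloor2B\rfloor$ and $\eta=1/(2B)$. The error is at most $1/(\gamma B)=\varepsilon$, and the list size is at most $(16B^2\lambda^2)^{2B}=(4B\lambda)^{4B}$. $\square$

## 5 Lower Bounds

**Theorem 5.1.** *Fix $\gamma,\varepsilon\in(0,1)$.*

*(a) If $\varepsilon\ge(1-\gamma)/\gamma$, then $q^*=1$ for every $T$.*

*(b) Otherwise there is an integer $a=a(\gamma,\varepsilon)$ with the following property. For every server with list size $q$, some instance with $O(q)$ clients forces excess loss above $\varepsilon$ within $(4aq^2)^{aq}$ rounds, with probability at least $3/4$. Hence $q^*=\Omega(\log T/\log\log T)$. If $\gamma<1/2$, the excess loss can be made equal to $1$.*

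Excess loss $1$ means that some proposal had loss $0$ for every honest client, while every listed model has loss $1$ for every honest client.

**Theorem 5.2.** *Let $\gamma,\varepsilon\le1/2$, and let $r\ge1$ and $b\ge2$ be integers with $8(r+1)b<B$. Then*
$$
q^*>\min\Big\{\frac{b^r}4,\ \frac{T^{1/r}}{4r}\Big\}.
$$
*Consequently, for all $\gamma,\varepsilon\le1/2$ we have $\log q^*\ge\min\big\{B/16,\sqrt{(\log T)/2}\big\}-4$.*

The instances for Theorem 5.2 have a very large number of clients. Both theorems use only the loss values $0$ and $1$ on the proposals.

Convexity does not remove these bounds. Let $w_t$ be the $t$-th standard basis vector of $\mathbb R^T$. Any vector $z_j$ of losses on the proposals is realized by
$$
f^{(j)}(w)=\tfrac12(\|w\|^2-1)+\langle z_j,w\rangle,
$$
which is $1$-smooth and $1$-strongly convex. We use these proposals throughout and identify $w_t$ with $t$.

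### 5.1 Decoy Tallies

Given $q$ and $r$, consider the complete tree of height $r$ in which every internal node has $N=4rq$ children. Its leaves are the rounds $1,\dots,N^r$ in order, and we identify each node with its interval of leaves. A node is *finished* in round $t$ if all its leaves are smaller than $t$.

For a leaf $c$, let $\{c\}=v_0\subset v_1\subset\dots\subset v_r$ be its path to the root. A list $L\subseteq\{1,\dots,t-1\}$ is *clean* for $(c,t)$ if $L\cap v_{l-1}=\emptyset$ for every $l\ge1$ such that $v_l$ is finished in round $t$.

**Lemma 5.3.** *Suppose we are given a multiset $D(t,L)$ of $m$ ballots for every round $t$ and every list $L$ of at most $q$ earlier leaves. Suppose that for each leaf $c$ there is an honest population whose ballots on $L\cup\{t\}$ form a sub-multiset of $D(t,L)$ whenever $L$ is clean for $(c,t)$. Then for every server with list size $q$, there are a leaf $c$ and a Byzantine strategy such that the final list is disjoint from $v_{r-1}$ with probability at least $3/4$.*

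*Proof.* Run the server on the tallies $D(t,L_{t-1})$, and call this the reference run. Choose $c$ uniformly and independently of it.

Fix $l\ge1$. Given $v_l$, the node $v_{l-1}$ is a uniform child of $v_l$. The list at the end of the last round of $v_l$ meets at most $q$ of the $N$ children, so it meets $v_{l-1}$ with probability at most $q/N$. With probability at least $1-rq/N=3/4$, this happens for no $l$. By averaging, fix a leaf $c$ for which this event has probability at least $3/4$ over the server's coins.

Use the honest population of $c$. The Byzantine clients complete the honest ballots to $D(t,L_{t-1})$ whenever this is possible. Discarded models never return, so on the event above every list $L_{t-1}$ of the reference run is clean for $(c,t)$. By induction on $t$, the real run with the same coins equals the reference run. The case $l=r$ gives the conclusion. $\square$

We call a client *indifferent* if its loss is $1$ on every proposal. We can add indifferent honest clients to any construction by adding their ballots to every $D(t,L)$. In both proofs below, $\{t\}=u_0\subset\dots\subset u_{r-1}$ denote the non-root nodes containing the current round $t$.

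### 5.2 Growth with the Horizon

*Proof of Theorem 5.1.* (a) Keep the proposal whose total score in its arrival round is smallest. The total score of $w$ lies between $kf(w)$ and $kf(w)+m-k$. The excess loss is therefore at most $(m-k)/k\le(1-\gamma)/\gamma$.

(b) Let $r=aq$. For a leaf $c$, create $r$ honest clients numbered $0,\dots,r-1$. Client $l$ has loss $0$ on the leaves in $v_l$ and loss $1$ elsewhere.

Let $\chi_u$ be the ballot that scores $0$ on the broadcast leaves in $u$ and $1$ on the others. The tally $D(t,L)$ has $2r+q$ ballots:

- $\chi_{u_0},\dots,\chi_{u_{r-1}}$;
- $\chi_{u(x)}$ for each $x\in L$, where $u(x)$ is the highest finished node containing $x$;
- all-one ballots for the remainder, of which there are at least $r$.

Let $L$ be clean for $(c,t)$. Client $l$ casts the ballot $\chi_{v_l}$. If $t\in v_l$, this is $\chi_{u_l}$. If $v_l$ contains no broadcast leaf, it is an all-one ballot. Otherwise $v_l$ is finished and contains some $x\in L$. Since $L$ is clean, $v_{l+1}$ is not finished, so $v_l=u(x)$. This last case occurs for at most one $l$. The honest ballots thus form a sub-multiset of $D(t,L)$.

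The tally has $r+q$ Byzantine ballots. Add indifferent clients until the number of honest clients is
$$
k=\max\Big\{r,\ \Big\lceil\frac{\gamma(r+q)}{1-\gamma}\Big\rceil\Big\},
$$
which ensures $k\ge\gamma m$.

By Lemma 5.3, for some $c$ the final list misses $v_{r-1}$ with probability at least $3/4$. In that event $F(L)=1$, whereas $f(c)=1-r/k$. So the excess loss is at least $r/k$, and
$$
\frac kr\le\max\Big\{1,\ \frac{\gamma}{1-\gamma}\Big(1+\frac1a\Big)+\frac1a\Big\}.
$$
For $a$ large enough, independently of $q$, this gives $r/k>\varepsilon$. It gives $k=r$ when $\gamma<1/2$. The attack lasts $N^r=(4aq^2)^{aq}$ rounds. $\square$

### 5.3 Growth with the Byzantine Fraction

*Proof of Theorem 5.2.* Let $q\ge1$ satisfy $4q\le b^r$ and $(4rq)^r\le T$. We show that list size $q$ is insufficient.

*The honest clients.* A *configuration* $\omega$ assigns a value in $\{1,\dots,b\}$ to each non-root node. Let $\Omega$ be the set of all configurations. A node is *open* if its value is $1$, and *closed* otherwise. A configuration defines a loss: a leaf has loss $0$ if all $r$ non-root nodes containing it are open, and loss $1$ otherwise.

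Fix a leaf $c$. Let $\omega^c$ be the configuration obtained from $\omega$ by opening $v_0,\dots,v_{r-1}$. For each $\omega$ in which $v_0$ is open, create one honest client with the loss of $\omega^c$. There are $P=|\Omega|/b$ such clients, and all have loss $0$ at $c$.

*The tally.* For $\omega\in\Omega$ and $h\in\{0,\dots,r\}$, modify $\omega$ by closing $u_0,\dots,u_{h-1}$ and opening $u_h,\dots,u_{r-1}$. Let $\beta(\omega,h)$ be the resulting ballot on $L\cup\{t\}$. The tally $D(t,L)$ consists of all these ballots. It does not depend on $c$, and its size is
$$
M=(r+1)|\Omega|=(r+1)bP.
$$

*The tally contains the honest ballots.* Let $L$ be clean for $(c,t)$, and consider the client indexed by $\omega$. Let $h$ be the least index such that $u_h,\dots,u_{r-1}$ are all open in $\omega^c$. If $h\ge1$, then $u_{h-1}$ is closed, so the states of the nodes below it do not matter. The client's ballot is therefore $\beta(\omega^c,h)$.

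The ballot $\beta(\cdot,h)$ depends only on the values of finished nodes that meet $L$. Since $L$ is clean, the only node on the path of $c$ that can be of this kind is the highest finished one, say $v_n$. Let $\pi:\Omega\to\Omega$ swap the values of $v_0$ and $v_n$. If no node on the path is finished, let $\pi$ be the identity.

The configurations $\pi(\omega)$ and $\omega^c$ agree off the path of $c$, and $v_n$ is open in both when it exists. So the client's ballot equals $\beta(\pi(\omega),h)$. Since $\pi$ is injective, different clients are matched to different entries of $D(t,L)$.

*The excess loss.* Add $\lfloor2\gamma M\rfloor$ indifferent clients. Then $k\ge2\gamma M$ and $m\le2M$, so $k\ge\gamma m$.

By Lemma 5.3, for some $c$ the final list misses $v_{r-1}$ with probability at least $3/4$. In that event, the $r$ non-root nodes containing any listed leaf all lie off the path of $c$. That leaf therefore has loss $0$ for exactly a $b^{-r}$ fraction of the $P$ clients. Since $qb^{-r}\le1/4$, at least $3P/4$ of these clients have loss $1$ on the entire list. The excess loss is at least
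$$
\frac{3P}{4k}\ge\frac{3/4}{1+2\gamma(r+1)b}>\varepsilon,
$$
because $\varepsilon+2\gamma\varepsilon(r+1)b<\frac12+\frac14$. This proves the first bound.

For the second, let $y=\min\{B/16,\sqrt{(\log T)/2}\}$. The claim is trivial if $y\le4$. Otherwise take $b=2$, $r=\lceil y\rceil-2$ and $q=2^{r-2}$. Then $16(r+1)<B$, $4q=b^r$, and $(4rq)^r\le2^{2r^2}\le T$. Hence $q^*>q\ge2^{y-4}$. $\square$

**Remark III. One model for all honest clients.** Take $r=1$ and $b=2$ in this construction, with no indifferent clients. A quarter of the clients are honest, and the attack lasts $4q$ rounds. With probability at least $3/4$, every model in the final list has $f=1/2$, although $f(c)=0$. So for $\gamma\le1/4$ and $\varepsilon<1/2$, retaining a single model within $\varepsilon$ of the best proposal requires $q>T/4$. Selection by the clients is what makes short lists possible.

## 6 Conclusion

For fixed honest fraction and accuracy, a list of polylogarithmic size preserves the value of every proposed model for arbitrarily heterogeneous clients with bounded losses, even against an anonymous Byzantine majority. On worst-case proposals, the list must grow with the horizon and eventually becomes exponential in $1/\gamma$. These costs arise only when heterogeneity and anonymity occur together. Identical honest losses need only $\lfloor1/\gamma\rfloor$ models, and persistent identities need fewer than $1/(\gamma\varepsilon)$ (Appendix A.2).

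Two questions remain. Our bounds do not decide whether the exponent of $\log T$ must grow with $B$, or whether $2^{O(B)}\,\mathrm{polylog}\,T$ models suffice. It is also open how much a server gains from creating models of its own, for example by averaging stored models when the losses are convex.

## Appendix A. Additional Results

### A.1 Short Horizons

The following baseline is a direct application of merging and pruning.

**Proposition A.1.** *For every integer $r\ge1$, we have $q^*\le r\lceil T^{1/r}\rceil(rB)^{r-1}$.*

*Proof.* Let $N=\lceil T^{1/r}\rceil$ and $\delta=1/(rB)$. Keep buffers $0,\dots,r-1$ of bundles, and insert each proposal into buffer $0$ as a singleton. When a buffer $l<r-1$ holds $N$ bundles, apply $\mathrm{Prune}_\delta$. Move the union of the kept bundles to buffer $l+1$ as one bundle, and empty buffer $l$.

Bundles in buffer $l$ have at most $(rB)^l$ models, and the last buffer receives at most $T/N^{r-1}\le N$ bundles. This gives the size bound.

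By (1), each bundle entering a scan has true gain at most $\delta$ over the bundle that replaces it. By (4), true gains satisfy the triangle inequality $\Delta(A\mid S)\le\Delta(A\mid A')+\Delta(A'\mid S)$. Each proposal passes through fewer than $r$ replacements, so $\Delta(\{w_s\}\mid L_t)\le r\delta=\gamma\varepsilon$. The excess loss is therefore at most $\varepsilon$. $\square$

Taking $r=\lceil\sqrt{\log T}\rceil$ and combining with Theorems 4.1 and 5.2 gives the two-sided bound in the introduction.

Now let $\gamma,\varepsilon\le1/2$, let $B$ be large, and let $B\le T\le2^B$. Put $\Lambda=\sqrt{\log T\log B}$ and $r=\lceil\Lambda/\log B\rceil$. Then $r\le2\Lambda/\log B$ and $r\le\sqrt B$, so Proposition A.1 gives $\log q^*=O(\Lambda)$. With $b=\lfloor B^{1/3}\rfloor$ we have $8(r+1)b<B$, and Theorem 5.2 gives
$$
\log q^*\ge\min\{r\log b-2,\ \Lambda/2-\log(4r)\}=\Omega(\Lambda).
$$

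### A.2 Named Clients

Suppose ballots carry persistent names. The server records the score that each client gives each model on arrival and ignores later changes. The records form one fixed tally that contains the honest ballots. The server runs $\mathrm{Prune}_{\gamma\varepsilon}$ on the proposals as they arrive. By (2) it keeps fewer than $B$ models, and by (1) the excess loss is at most $\varepsilon$ for every horizon.

### A.3 Sampled Clients

Theorem 4.1 does not need any honest client to participate twice. Suppose the $k$ honest ballots of each round come from fresh independent draws from a population, made after the proposal is fixed. Define $\Delta$ and $\mu$ by replacing $\frac1m\sum_{j\in\mathcal H}$ with $k/m$ times the expectation over the population.

Let $q$ be the list-size bound of Theorem 4.1. For $\rho\in(0,1)$, set
$$
\zeta=\sqrt{\frac{\ln(4^{q+1}T/\rho)}{2k}}.
$$
Each round has at most $4^{q+1}$ pairs $(A,S)$ of broadcast sets. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$, inequality (1) holds in all rounds with an extra term $(k/m)\zeta$.

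Lemma 4.3 uses (1) at most $K\lambda$ times. Lemma 4.5 uses it at most $K\lambda+1$ times and then divides by $K+1$. The error bound of Theorem 4.1 therefore holds for the whole population, including clients that never voted, with an additional term $(K+1)\lambda\zeta$.
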